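\documentclass[letterpaper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Og}{\mathrm{O}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Qu}{\mathcal{Q}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Sh}{\widehat{S}}
\newcommand{\Zh}{\widehat{Z}}
\newcommand{\nF}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\nop}[1]{\lVert #1\rVert_{\ell_2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\skw}{skew}
\DeclareMathOperator{\sbd}{SBD}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dft}{def}

\title{The worst-case noise threshold for benign landscapes\\
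in orthogonal synchronization on general graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In orthogonal synchronization, $n$ orthogonal $r\times r$ matrices are estimated from noisy relative measurements on the edges of a graph.
McRae and Boumal showed that the rank-$p$ relaxation of the least-squares problem has no spurious second-order critical points if $p\ge r+3$ and the noise is at most of order $\lambda_2/\sqrt n$, where $\lambda_2$ is the algebraic connectivity.
They left open whether this is too pessimistic for adversarial noise.

We show that the correct order is $\sqrt{\lambda_2}/(1+\log N)$, where $N=n/\max\{\lambda_2,\lambda_2^{-1/2}\}$ and the noise is measured by its largest block row.
Below this level, the landscape is benign and the semidefinite relaxation is tight on every graph.
Conversely, for each $r\ge2$ and $p\ge r+2$, and for all orders of magnitude of $n$ and $\lambda_2$, we construct instances at this level that have spurious local optima.
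The tolerated noise grows from $n^{-1/2}$ to $1/\log n$ on bounded-degree expanders and, by a refinement using the spectral profile, from $n^{-3/2}$ to $n^{-1/2}$ on square grids.
We also give explicit noise bounds at the smallest possible rank $p=r+2$ and for the unitary group.
The proof uses a level-set iteration to show that the dual certificate is a multiplicative approximation of the graph Laplacian.
\end{abstract}

\section{Introduction and results}

This paper asks how much measurement error the low-rank relaxations of \emph{orthogonal group synchronization} can absorb before they develop spurious local optima.
These relaxations underlie standard solvers in robotics and computer vision \cite{Rosen,Dellaert}, where the measurement graphs are often large and sparse.

The results are arranged as follows.
Section~\ref{sec:setup} describes the problem and gives the landscape guarantee.
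Section~\ref{sec:sharp} states the matching negative result.
Section~\ref{sec:cplx} treats unitary matrices, and Section~\ref{sec:examples} evaluates the bounds on some common graphs.

\subsection{Problem setup and landscape results}
\label{sec:setup}

Fix a connected simple graph $G=(V,E)$ on $n\ge2$ vertices, with adjacency matrix $A$, degrees $d_i$, maximum degree $d_{\max}$ and Laplacian $L=\operatorname{diag}(d_i)-A$.
Let $\lambda_2>0$ be the second-smallest eigenvalue of $L$.
The unknowns are $Z_1,\dots,Z_n\in\Og(r)$, and each edge carries a measurement
\[
R_{ij}=Z_iZ_j^\top+\Delta_{ij},\qquad \Delta_{ji}=\Delta_{ij}^\top .
\]
The errors $\Delta_{ij}\in\R^{r\times r}$ are arbitrary.
We collect the blocks $R_{ij}$ and $\Delta_{ij}$ in symmetric matrices $C,\Delta\in\R^{rn\times rn}$, with zero blocks for non-edges.
With $\St(r,p)=\{U\in\R^{r\times p}:UU^\top=I_r\}$, consider
\begin{equation}\label{eq:P}
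\max_{Y\in\St(r,p)^n}\ \ip{C}{YY^\top},
\end{equation}
where $Y\in\R^{rn\times p}$ stacks the blocks $Y_i$.
For $p=r$, this is least-squares estimation.
Taking $p>r$ gives the Burer--Monteiro relaxations, and dropping the rank constraint gives the semidefinite program (SDP)
\begin{equation}\label{eq:SDP}
\max_{X\succeq0}\ \ip{C}{X}\quad\text{s.t.}\quad X_{ii}=I_r,\ i=1,\dots,n.
\end{equation}
The landscape of \eqref{eq:P} is \emph{benign} if all second-order critical points (see Section~\ref{sec:crit}) are global optima.

McRae and Boumal \cite[Thm.~1]{MB} proved that, when $\Delta=0$, the landscape is benign on every connected graph for $p\ge r+2$.
No smaller rank works for all graphs.
With noise, they proved \cite[Thm.~3]{MB} that the landscape is benign, and that the SDP has a unique solution of rank $r$, provided
\begin{equation}\label{eq:old}
p\ge r+3\qquad\text{and}\qquad
\nop{\Delta}<\frac{p-r-2}{2\sqrt5\,(p+r-2)}\cdot\frac{\lambda_2}{\sqrt{rn}} .
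\end{equation}
Here $\nop{\cdot}$ is the operator norm; $\nF{\cdot}$ will denote the Frobenius norm.
They left open whether such a strong requirement is needed for adversarial noise. This is our question:
\begin{itemize}
\item[\textbf{Q:}] \emph{Given $n$ and $\lambda_2$, how much adversarial noise does a relaxation of constant rank tolerate?}
\end{itemize}

We measure the noise one vertex at a time, by
\[
\nu=\max_i\Big(\sum_j\nF{\Delta_{ij}}^2\Big)^{1/2}.
\]
A block row of $\Delta$ has rank at most $r$, so $\nu\le\sqrt r\,\nop{\Delta}$.

The graph enters through its \emph{spectral profile}
\[
\mu(s)=\min\Big\{\frac{f^\top Lf}{f^\top f}: f\in\R^n\setminus\{0\},\ |\operatorname{supp}f|\le s\Big\},\qquad s\ge1 .
\]
Put $s_k=n4^{-k}$, let $k_*\ge0$ be the number of integers $k\ge1$ with $s_k\ge\max\{1,\lambda_2/4\}$, and define
\[
\rho=\frac{2}{\sqrt{\lambda_2}}+\sum_{k=1}^{k_*}\frac1{\sqrt{\mu(s_k)}},
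\qquad
\gamma=\frac{\lambda_2}{d_{\max}},
\qquad
N=\frac{n}{\max\{\lambda_2,\lambda_2^{-1/2}\}} .
\]
One always has $0<\gamma\le2$ and $1\le N\le n$.

\begin{theorem}\label{thm:main}
Let $p\ge r+2$, and suppose that
\begin{equation}\label{eq:cond}
43\,\nu\rho<\frac{p-r-2+\gamma}{p+3r+6}.
\end{equation}
Then there is $\Zh\in\Og(r)^n$ with the following properties:
\begin{itemize}
\item $\Zh\Zh^\top$ is the only solution of the SDP \eqref{eq:SDP}. In particular, $\Zh$ is the least-squares estimator, which is unique up to a global orthogonal transformation.
\item Every second-order critical point of \eqref{eq:P} equals $\Zh U$ for some $U\in\St(r,p)$, and so is a global optimum.
\item $\max_i\nF{\Zh_i-Z_i}\le\frac92\nu\rho$.
\end{itemize}
\end{theorem}

Lemma~\ref{lem:rho} below shows that $\rho\le(4+\log N)/\sqrt{\lambda_2}$. This gives a condition that is easier to evaluate.

\begin{corollary}\label{cor:main}
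For $p\ge r+2$, the conclusions of Theorem~\ref{thm:main} hold if
\begin{equation}\label{eq:new}
\nu<\frac{p-r-2+\gamma}{43\,(p+3r+6)}\cdot\frac{\sqrt{\lambda_2}}{4+\log N}.
\end{equation}
In particular, they hold if $\sqrt r\,\nop{\Delta}$ is smaller than the right-hand side.
\end{corollary}

To compare this with \eqref{eq:old}, write $\lambda_2/\sqrt n=\sqrt{\lambda_2}\big/\sqrt{n/\lambda_2}$ and note that $N\le n/\lambda_2$.
Thus the factor $\sqrt{n/\lambda_2}$ has been replaced by its logarithm or less.
Also, $p+3r+6\le5(p+r-2)$ for $p\ge r+3$.
Up to an absolute constant, \eqref{eq:new} is therefore implied by \eqref{eq:old} for every graph and all $r$ and $p$.
We have not optimized the constant, and \eqref{eq:old} can be numerically better when $n/\lambda_2$ is moderate.

The corollary also covers $p=r+2$, for which \cite{MB} notes robustness but gives no explicit noise level.
When $\lambda_2$ is comparable to $d_{\max}$, our guarantee at this rank has the same order as at rank $r+3$.

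\subsection{Optimality of the noise level}
\label{sec:sharp}

Neither the square root nor the logarithm in \eqref{eq:new} can be improved.
We write $a\lesssim b$ if $a\le cb$ for a constant $c$ depending only on $r$ and $p$, and $a\asymp b$ if $a\lesssim b\lesssim a$.
Every connected graph has $n^{-2}\le\lambda_2\le n$, and the next result covers this whole range.

\begin{theorem}\label{thm:sharp}
Fix $r\ge2$ and $p\ge r+2$.
For all $n_0\ge2$ and $\lambda\in[n_0^{-2},n_0]$, there are a connected graph with $n\asymp n_0$ and $\lambda_2\asymp\lambda$, and measurements $R_{ij}\in\SO(r)$ of the ground truth $Z_i=I_r$, such that
\[
\nu\lesssim\frac{\sqrt{\lambda_2}}{4+\log N}
\]
and the following hold:
\begin{itemize}
\item Problem \eqref{eq:P} has a local maximum that is not global.
\item The SDP \eqref{eq:SDP} has no solution of rank $r$.
\end{itemize}
If $\lambda\le1$, then $\nop{\Delta}$ obeys the same bound as $\nu$.
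\end{theorem}

For fixed $r\ge2$ and $p\ge r+3$, this answers the question above up to constant factors.
It also shows that raising the rank from $r+3$ to any larger constant does not change the order of the worst-case threshold.

We do not claim optimality for $r=1$, for the dependence on $r$ and $p$, or for the factor $\gamma$ at $p=r+2$.
When $\lambda_2\gg1$, optimality is proved for $\nu$ but not for $\nop{\Delta}$.

\subsection{The complex case}
\label{sec:cplx}

For unitary synchronization, take $Z_i\in\mathrm U(r)$, let all matrices be complex, replace transposes by adjoints, and use $\ip{B}{B'}=\operatorname{Re}\tr(BB'^*)$.
The noiseless landscape is benign for $2p\ge3r$ by \cite[Thm.~4]{MB}.
We allow noise throughout that range.

\begin{theorem}\label{thm:cplx}
In the complex case, suppose that $2p\ge3r$ and
\[
43\,\nu\rho<\frac{2p-3r+\gamma}{2p+r+8}.
\]
Then the conclusions of Theorem~\ref{thm:main} hold, with $\Zh\in\mathrm U(r)^n$.
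\end{theorem}

\subsection{Discussion of particular graphs}
\label{sec:examples}

Table~\ref{tab} lists the resulting noise levels.
All entries for the present paper follow from Corollary~\ref{cor:main}, except those for the square grid.
There $\lambda_2\asymp1/n$, and every set of $s\le n/4$ vertices has $\gtrsim\sqrt s$ boundary edges \cite{BL}.
Cheeger's inequality for Dirichlet eigenvalues gives $\mu(s)\gtrsim1/s$.
The sum defining $\rho$ is then dominated by a geometric series, so $\rho\asymp\sqrt n$ and no logarithm appears.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Graph & \cite{MB}, $p\ge r+3$ & Here, $p\ge r+3$ & Here, $p=r+2$\\
\midrule
Cycle & $n^{-5/2}$ & $n^{-1}$ & $n^{-3}$\\
Square grid & $n^{-3/2}$ & $n^{-1/2}$ & $n^{-3/2}$\\
Bounded-degree expander & $n^{-1/2}$ & $1/\log n$ & $1/\log n$\\
Complete graph & $n^{1/2}$ & $n^{1/2}$ & $n^{1/2}$\\
\bottomrule
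\end{tabular}
\caption{Order of $\nop{\Delta}$ that guarantees a benign landscape, for fixed $r$ and $p$. In the last two columns it is enough to bound $\nu$.}
\label{tab}
\end{table}

\section{Related work}

\subsection{Landscapes of rank relaxations}

The closest work is \cite{MB}, which improved the noiseless rank condition of Markdahl, Thunberg and Gon\c{c}alves \cite{MTG}.
To our knowledge, \eqref{eq:old} was the best a priori landscape guarantee for $r\ge2$ on general graphs with arbitrary noise.
The random tangent vectors in Sections~\ref{sec:landscape} and~\ref{sec:cplxproof}, and their covariances, are taken from \cite{MB}.

A second line of work assumes that the SDP is tight and looks at the condition number of its dual certificate on the complement of the kernel.
Ling \cite{Ling23} showed that the landscape is benign when this number is below $(p+r-2)/(2r)$.
For $r=1$, Rakoto Endor and Waldspurger \cite{RW} found the sharp bound $p$, and McRae \cite{McRae} allowed diagonal preconditioning; see also \cite{MABB}.
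Ling \cite{Ling26} improved the bound for $r\ge2$ and reached $p=r+2$.
These criteria need a large $p$ on graphs with ill-conditioned Laplacians, such as grids, even without noise.
We borrow from \cite{Ling23} the idea of writing the second-order condition in terms of the certificate at the optimum.
We then compare the certificate with $L\otimes I_r$ in place of a projection, so that the condition number of $L$ plays no role for $p\ge r+3$.

\subsection{Tightness of the semidefinite relaxation}

Rosen et al.\ \cite{Rosen} proved that the SDP for pose-graph optimization is tight below some positive noise level, and Ding et al.\ \cite{Ding} give explicit a priori optimality conditions for that problem.
For rotations, Eriksson et al.\ \cite{EOKC} showed that a critical point solves the SDP if all its residual angles are below a bound of order $\lambda_2/d_{\max}$, or below $\pi/n$ on a cycle.
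Like them, we compare the certificate with the Laplacian in the frame of a critical point.
Their comparison is additive and assumes a bound on the residuals.
Ours is multiplicative and is derived from a bound on the noise.

Independent random noise on dense graphs can be much larger than adversarial noise \cite{ZB,Ling23}.
We do not improve those results.

\subsection{Analytic and topological methods}

Sections~\ref{sec:diffineq}--\ref{sec:resid} adapt classical tools of elliptic regularity to this setting.
One is the use of a convex function of a harmonic map with small range, as in \cite{HKW}.
The others are the De Giorgi--Stampacchia level-set iteration and Caccioppoli's inequality \cite{Stampacchia}.
The scale $\log n/\sqrt{\lambda_2}$ is familiar from the concentration and diameter bounds of Alon and Milman \cite{AM}, and spectral profiles are used for mixing times in \cite{GMT}.
Non-contractible loops were used by Markdahl \cite{Markdahl} to produce spurious equilibria.
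Our relaxed manifolds are simply connected, so in Section~\ref{sec:constr} we first use the noise to confine some variables near a submanifold that is not.

\section{Key mathematical tools}

\subsection{Dirichlet energy and the spectral profile}

We write $\sum_{i,j}$ for sums over ordered pairs of adjacent vertices and $\sum_E$ for sums over unordered edges $\{i,j\}$.
For scalars or matrices $W_1,\dots,W_n$ with mean $\overline W$, the Dirichlet energy satisfies
\begin{equation}\label{eq:poincare}
\En(W):=\sum_E\nF{W_i-W_j}^2\ \ge\ \lambda_2\sum_i\nF{W_i-\overline W}^2 .
\end{equation}
If the blocks have $r$ rows, then $\En(W)=\ip{L_r}{WW^\top}$, where $L_r=L\otimes I_r$.
We use Fiedler's bounds \cite{Fiedler}
\[
2(1-\cos(\pi/n))\le\lambda_2\le\frac n{n-1}\min_id_i .
\]
They imply $n^{-2}\le\lambda_2\le n$ and $d_i\ge\lambda_2/2$, and hence the stated ranges of $\gamma$ and $N$.

\begin{lemma}\label{lem:rho}
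$\rho\le(4+\log N)/\sqrt{\lambda_2}$.
\end{lemma}

\begin{proof}
Let $f$ be supported on at most $s\le n/4$ vertices.
By \eqref{eq:poincare} and Cauchy--Schwarz, $\En(f)\ge\frac34\lambda_2\|f\|^2$.
Also, every vertex is joined to a zero of $f$ by a path of at most $s$ edges, so $\max_if_i^2\le s\En(f)$ and $\|f\|^2\le s^2\En(f)$.
Therefore
\[
\mu(s_k)^{-1/2}\le\min\big\{2/\sqrt{3\lambda_2},\ s_k\big\}.
\]
If $\lambda_2\ge1$, then $k_*\le1+\log_4N$, and we use the first bound for all terms.
If $\lambda_2<1$, at most $\log_4N$ terms have $s_k>\lambda_2^{-1/2}$, and the remaining terms add up to at most $\frac43\lambda_2^{-1/2}$.
In both cases, $\rho\sqrt{\lambda_2}\le2+\frac43+\frac2{\sqrt3}\log_4N\le4+\log N$.
\end{proof}

\subsection{Criticality conditions and changes of frame}
\label{sec:crit}

Let $\sym$ and $\skw$ denote the symmetric and skew-symmetric parts of a square matrix.
Let $\sbd$ keep the symmetric parts of the diagonal $r\times r$ blocks and set the other blocks to zero.
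Define
\[
S(Y)=\sbd(CYY^\top)-C .
\]
A feasible $Y$ is \emph{critical} if $S(Y)Y=0$.
It is \emph{second-order critical} if, in addition, $\ip{S(Y)}{\dot Y\dot Y^\top}\ge0$ for all tangent vectors $\dot Y$, that is, whenever every $\dot Y_iY_i^\top$ is skew-symmetric.
Local maxima of \eqref{eq:P} satisfy both conditions \cite{BVB}.
Adding a symmetric block-diagonal matrix to $C$ does not change $S(Y)$.
For $p=r$, a point $X\in\Og(r)^n$ is critical exactly when
\begin{equation}\label{eq:foc}
\sum_j\skw(X_i^\top C_{ij}X_j)=0\qquad\text{for all }i .
\end{equation}

Given $X\in\Og(r)^n$, passing to the \emph{frame of $X$} means replacing $Y_i$ by $X_i^\top Y_i$ and $C_{ij}$ by $X_i^\top C_{ij}X_j$.
This preserves objective values, both criticality conditions, and the norms of the noise blocks.
It sends $X$ to the point $\Id$ whose blocks all equal $I_r$.

\subsection{Certificates that approximate the Laplacian}
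\label{sec:cert}

Let $X\in\Og(r)^n$ be critical, and define its \emph{residuals} by $\Theta_{ij}=X_i^\top C_{ij}X_j-A_{ij}I_r$.
We say that $X$ has \emph{$\eta$-small residuals} if
\begin{equation}\label{eq:small}
\sum_{i,j}\nF{\Theta_{ij}}\,\nF{W_i}\,\nF{W_i-W_j}\le\eta\,\En(W)
\end{equation}
for all matrices $W_1,\dots,W_n$ of a common size with $\sum_iW_i=0$.

In the frame of $X$, set $\Sh=S(\Id)$.
This matrix is symmetric, and \eqref{eq:foc} gives
\begin{equation}\label{eq:Shat}
(\Sh W)_i=\sum_j(A_{ij}I_r+\Theta_{ij})(W_i-W_j).
\end{equation}
Both $\Sh$ and $L_r$ annihilate $\Id$, so it is enough to compare their quadratic forms on vectors whose blocks sum to zero.
Thus \eqref{eq:small} implies
\begin{equation}\label{eq:sandwich}
(1-\eta)L_r\preceq\Sh\preceq(1+\eta)L_r .
\end{equation}
For a feasible $Y$ with any number of columns, it follows that
\[
\ip{C}{\Id\Id^\top}-\ip{C}{YY^\top}=\ip{\Sh}{YY^\top}\ge(1-\eta)\En(Y).
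\]
Since $\En(Y)=0$ only if all blocks of $Y$ agree, we have proved the following.

\begin{lemma}\label{lem:cert}
If a critical point $X\in\Og(r)^n$ has $\eta$-small residuals with $\eta<1$, then $XX^\top$ is the only solution of \eqref{eq:SDP}.
The maximizers over $\Og(r)^n$ are then exactly the points $XQ$ with $Q\in\Og(r)$.
\end{lemma}

\section{Proofs (real case)}
\label{sec:real}

The proof of Theorem~\ref{thm:main} has two parts.
First, we find a critical point in $\Og(r)^n$ with small residuals.
To do so, we prove a priori estimates for critical points of small \emph{oscillation}
\[
\osc(X)=\max_{i,j\in V}\nF{X_i-X_j},
\]
and then increase the noise continuously from zero.
Second, we pass to the frame of this point and show that every second-order critical point of \eqref{eq:P} has equal blocks.

Until Section~\ref{sec:landscape}, we work in the frame of $Z$, so that $C_{ij}=A_{ij}I_r+\Delta_{ij}$.
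We abbreviate
\[
\varepsilon=\nu\rho,\qquad c=\tfrac78,\qquad b_{ij}=\nF{\Delta_{ij}},\qquad D_{ij}=\nF{X_i-X_j}.
\]

\subsection{A differential inequality for critical points}
\label{sec:diffineq}

\begin{lemma}\label{lem:master}
Let $X\in\Og(r)^n$ be critical, with $\delta:=\max_i\nF{X_i-I_r}\le\frac12$.
Put $u_i=\frac12\nF{X_i-I_r}^2$.
Then, for every nonnegative $\phi\in\R^n$,
\begin{equation}\label{eq:master}
\phi^\top Lu+\frac c4\sum_{i,j}\phi_iD_{ij}^2
\ \le\ \frac{\nu^2}{4c}\sum_i\phi_i+\delta\sum_Eb_{ij}|\phi_i-\phi_j| .
\end{equation}
\end{lemma}

\begin{proof}
Define
\begin{align*}
\Omega_i&=\skw X_i, & J_{ij}&=\skw(X_i^\top X_j),\\
\Xi_{ij}&=\skw(X_i^\top\Delta_{ij}X_j), & P_{ij}&=\tfrac12(X_i-X_j)^\top(X_i-X_j).
\end{align*}
Then $I_r-X_i^\top X_j=P_{ij}-J_{ij}$.
Since $u_i=r-\tr X_i$,
\[
u_j-u_i=\tr\big(X_i(I_r-X_i^\top X_j)\big)=\ip{\sym X_i}{P_{ij}}+\ip{\Omega_i}{J_{ij}} .
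\]
We have $\sym X_i=I_r-\frac12(X_i-I_r)^\top(X_i-I_r)\succeq cI_r$ and $P_{ij}\succeq0$, so the first term is at least $\frac c2D_{ij}^2$.
Condition \eqref{eq:foc} reads $\sum_jA_{ij}J_{ij}=-\sum_j\Xi_{ij}$.
Summing over the neighbors of $i$ therefore gives
\begin{equation}\label{eq:pointwise}
(Lu)_i+\frac c2\sum_jA_{ij}D_{ij}^2\le\sum_j\ip{\Omega_i}{\Xi_{ij}} .
\end{equation}

Multiply by $\phi_i$ and sum over $i$.
Because $\Xi_{ji}=-\Xi_{ij}$, the right-hand side becomes $\sum_E\ip{\phi_i\Omega_i-\phi_j\Omega_j}{\Xi_{ij}}$.
Write
\[
\phi_i\Omega_i-\phi_j\Omega_j=\frac{\phi_i+\phi_j}2(\Omega_i-\Omega_j)+\frac{\phi_i-\phi_j}2(\Omega_i+\Omega_j),
\]
and use $\nF{\Omega_i-\Omega_j}\le D_{ij}$, $\nF{\Omega_i}\le\delta$ and $\nF{\Xi_{ij}}\le b_{ij}$.
This bounds the sum by
\[
\frac12\sum_{i,j}\phi_iD_{ij}b_{ij}+\delta\sum_Eb_{ij}|\phi_i-\phi_j| .
\]
Finally, $\frac12D_{ij}b_{ij}\le\frac c4D_{ij}^2+\frac1{4c}b_{ij}^2$ and $\sum_jb_{ij}^2\le\nu^2$.
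\end{proof}

In \eqref{eq:master}, the term that is linear in the noise involves only \emph{differences} of $\phi$.
This is why the noise ends up being compared with $\sqrt{\lambda_2}$.

\subsection{A uniform error bound}

\begin{lemma}\label{lem:unif}
Let $X\in\Og(r)^n$ be critical, with $\osc(X)\le\frac12$.
Then some vertex $o$ satisfies $\max_i\nF{X_i-X_o}\le\frac92\varepsilon$.
In particular, $\osc(X)\le9\varepsilon$.
\end{lemma}

\begin{proof}
Right multiplication by $X_o^\top$ preserves criticality, so Lemma~\ref{lem:master} applies to $XX_o^\top$ for every $o$.
Taking $\phi\equiv1$ gives $\En(X)\le n\nu^2/(2c^2)$.
This settles the case $\nu=0$, so assume $\nu>0$.

By \eqref{eq:poincare}, the average over $o$ of $\frac12\sum_i\nF{X_i-X_o}^2$ is at most $\En(X)/\lambda_2$.
Choose $o$ for which this bound holds, and normalize so that $X_o=I_r$.
With $u$ and $\delta$ as in Lemma~\ref{lem:master}, Markov's inequality gives
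\[
|\{u>t_1\}|\le\frac n4=s_1,\qquad\text{where } t_1=\frac{2\nu^2}{c^2\lambda_2}.
\]

\emph{Shrinking the level sets.}
Suppose that $|\{u>t_k\}|\le s_k$ for some $k\le k_*$.
Let $\phi=(u-t_k)_+$ and $\mu_k=\mu(s_k)$.
Then $\En(\phi)\le\phi^\top Lu$ and $\|\phi\|^2\le\En(\phi)/\mu_k$.
Each edge with $\phi_i\ne\phi_j$ meets the support of $\phi$, so the sum of $b_{ij}^2$ over these edges is at most $s_k\nu^2$.
By \eqref{eq:master} and Cauchy--Schwarz,
\[
\En(\phi)\le\frac{\nu^2}{4c}\sqrt{s_k}\,\|\phi\|+\delta\nu\sqrt{s_k\En(\phi)}
\le\Big(\frac{\nu^2}{4c\sqrt{\mu_k}}+\delta\nu\Big)\sqrt{s_k\En(\phi)} .
\]
Hence $\|\phi\|\le\frac12\sqrt{s_k}\,(t_{k+1}-t_k)$, where we define
\[
t_{k+1}=t_k+\frac{\nu^2}{2c\mu_k}+\frac{2\delta\nu}{\sqrt{\mu_k}} .
\]
Chebyshev's inequality now gives $|\{u>t_{k+1}\}|\le s_k/4=s_{k+1}$.
By induction, the level $t_*=t_{k_*+1}$ satisfies $|\{u>t_*\}|<\max\{1,\lambda_2/4\}$.

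\emph{The last step.}
Let $x$ maximize $u$, and suppose that $u_x>t_*$.
Then $\{u>t_*\}$ is nonempty, so it has fewer than $\lambda_2/4\le d_x/2$ elements.
It follows that $(Lu)_x\ge\frac{d_x}2(u_x-t_*)$.
On the other hand, \eqref{eq:master} with $\phi$ the indicator of $x$ gives $(Lu)_x\le\frac{\nu^2}{4c}+\delta\nu\sqrt{d_x}$.
Using $d_x\ge\lambda_2/2$ again, we obtain
\[
u_x\le t_*+\frac{\nu^2}{c\lambda_2}+\frac{2\sqrt2\,\delta\nu}{\sqrt{\lambda_2}} .
\]
This inequality is trivially true if $u_x\le t_*$.

Now $u_x=\delta^2/2$ and $2c^{-2}+c^{-1}<4$, so
\[
\frac{\delta^2}2\le\nu^2\Big(\frac4{\lambda_2}+\sum_{k=1}^{k_*}\frac1{\mu_k}\Big)
+2\delta\nu\Big(\frac{\sqrt2}{\sqrt{\lambda_2}}+\sum_{k=1}^{k_*}\frac1{\sqrt{\mu_k}}\Big)
\le\varepsilon^2+2\delta\varepsilon .
\]
Thus $\delta\le(2+\sqrt6)\varepsilon\le\frac92\varepsilon$.
\end{proof}

\subsection{A bound on the residuals}
\label{sec:resid}

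Inserting the bound $D_{ij}\le9\varepsilon$ directly into \eqref{eq:small} would cost a factor $\gamma^{-1/2}$.
We avoid this loss by using the second term on the left of \eqref{eq:master}.

\begin{lemma}\label{lem:resid}
Every critical point $X\in\Og(r)^n$ with $\osc(X)\le\frac12$ has $43\varepsilon$-small residuals.
\end{lemma}

\begin{proof}
Normalize $X$ as in the proof of Lemma~\ref{lem:unif}, so that $\delta\le\min\{\frac12,\frac92\varepsilon\}$.
This does not change the norms $\nF{\Theta_{ij}}$.
Given $W$ with $\sum_iW_i=0$, put $f_i=\nF{W_i}$ and
\[
H=\Big(\sum_{i,j}f_i^2D_{ij}^2\Big)^{1/2},\qquad\alpha=\nu\|f\|,\qquad\beta=\delta\sqrt{2\En(f)} .
\]
Apply \eqref{eq:master} with $\phi_i=f_i^2$.
We have $\phi^\top Lu=\sum_E(\phi_i-\phi_j)(u_i-u_j)$ and $|u_i-u_j|\le\delta D_{ij}$.
Therefore
\begin{align*}
\frac c4H^2&\le\frac{\alpha^2}{4c}+\delta\sum_E(b_{ij}+D_{ij})|f_i^2-f_j^2|\\
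&=\frac{\alpha^2}{4c}+\delta\sum_{i,j}f_i(b_{ij}+D_{ij})|f_i-f_j|
\ \le\ \frac{\alpha^2}{4c}+\beta(\alpha+H).
\end{align*}
It follows that $(cH)^2-\alpha^2\le4\beta(cH+\alpha)$, and so $cH\le\alpha+4\beta$.

On each edge, $\Theta_{ij}=X_i^\top(X_j-X_i)+X_i^\top\Delta_{ij}X_j$, whence $\nF{\Theta_{ij}}\le D_{ij}+b_{ij}$.
By Cauchy--Schwarz, the left-hand side of \eqref{eq:small} is at most
\[
(H+\alpha)\sqrt{2\En(W)}\le\Big(\frac{15}7\alpha+\frac{32}7\beta\Big)\sqrt{2\En(W)} .
\]
From \eqref{eq:poincare} and $\rho\ge2/\sqrt{\lambda_2}$, we get $\alpha\le\frac\varepsilon2\sqrt{\En(W)}$.
From $\En(f)\le\En(W)$, we get $\beta\le\frac92\varepsilon\sqrt{2\En(W)}$.
The claim follows because $\frac{15\sqrt2}{14}+\frac{288}7<43$.
\end{proof}

\subsection{Existence of a certified solution}

\begin{lemma}\label{lem:exist}
If $43\varepsilon<1$, there is a critical point $\Zh\in\Og(r)^n$ that has $43\varepsilon$-small residuals and satisfies $\max_i\nF{\Zh_i-I_r}\le\frac92\varepsilon$.
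\end{lemma}

\begin{proof}
For $t\in[0,1]$, consider the problem with noise $t\Delta$.
Lemmas~\ref{lem:unif} and~\ref{lem:resid} apply to it with $t\varepsilon\le\varepsilon$ in place of $\varepsilon$.
Let $\mathcal T$ be the set of $t$ for which it has a critical point in $\Og(r)^n$ of oscillation at most $9\varepsilon$.
Then $0\in\mathcal T$, and $\mathcal T$ is closed because $\Og(r)^n$ is compact.

Let $t\in\mathcal T$.
Since $9\varepsilon<\frac12$, Lemmas~\ref{lem:resid} and~\ref{lem:cert} show that \emph{every} maximizer over $\Og(r)^n$ for the parameter $t$ has oscillation at most $9\varepsilon$.
As $t'\to t$, any limit point of maximizers for $t'$ is a maximizer for $t$.
So, for $t'$ close to $t$, the maximizers have oscillation less than $\frac12$.
They are critical, and Lemma~\ref{lem:unif} gives $t'\in\mathcal T$.

Thus $\mathcal T$ is also open in $[0,1]$, and $1\in\mathcal T$.
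Take the corresponding critical point $X$, and set $\Zh=XX_o^\top$ with $o$ from Lemma~\ref{lem:unif}.
Lemma~\ref{lem:resid} bounds its residuals.
\end{proof}

\subsection{Second-order critical points}
\label{sec:landscape}

We now prove Theorem~\ref{thm:main}.
Put $\eta=43\varepsilon$.
Condition \eqref{eq:cond} implies $\eta<1$, so Lemmas~\ref{lem:exist} and~\ref{lem:cert} give the first and third claims.

For the second claim, pass to the frame of $\Zh$.
Then \eqref{eq:small}--\eqref{eq:sandwich} hold.
Since $\Sh+C$ is symmetric and block diagonal, we have $S(Y)=\Sh-\sbd(\Sh YY^\top)$.
Let $Y$ be second-order critical, and write
\[
\En=\En(Y),\qquad\Qu=\sum_E\nF{Y_i-Y_j}^4 .
\]
We must show that $\En=0$.

\emph{The second-order condition.}
Following \cite{MB}, take the tangent vector $\dot Y_i=\Gamma-Y_i\Gamma^\top Y_i$, where $\Gamma\in\R^{r\times p}$ has independent standard normal entries.
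The identities $\E\Gamma^\top U\Gamma^\top=U^\top$ and $\E\Gamma^\top B\Gamma=\tr(B)I_p$ give
\[
\E\dot Y_i\dot Y_j^\top=(p-2)I_r+M_{ij},\qquad M_{ij}=\tr(Y_iY_j^\top)\,Y_iY_j^\top .
\]
The diagonal blocks of this covariance equal $(p+r-2)I_r$, and $\Sh\Id=0$.
Averaging the second-order condition therefore yields
\[
(p+r-2)\ip{\Sh}{YY^\top}\le\ip{\Sh}{M}.
\]
The matrix $M$ is positive semidefinite, being the Gram matrix of the blocks $\operatorname{vec}(Y_i)^\top\otimes Y_i$.
So \eqref{eq:sandwich} can be applied on both sides.
Since $\tr(Y_iY_j^\top)=r-\frac12\nF{Y_i-Y_j}^2$,
\begin{equation}\label{eq:LM}
\ip{L_r}{M}=2\sum_E\Big[r^2-\big(r-\tfrac12\nF{Y_i-Y_j}^2\big)^2\Big]=2r\En-\tfrac12\Qu .
\end{equation}
We get $(1-\eta)(p+r-2)\En\le(1+\eta)(2r\En-\frac12\Qu)$, and hence
\begin{equation}\label{eq:second}
(p-r-2)\En+\tfrac12\Qu\le\eta(p+3r-2)\En .
\end{equation}

\emph{The first-order condition.}
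To reach $p=r+2$, we bound $\Qu$ from below by a multiple of $\En$.
Criticality says that $(\Sh Y)_i=\Lambda_iY_i$, where $\Lambda_i=\sym((\Sh Y)_iY_i^\top)$.
By \eqref{eq:Shat} and the identity $\sym((Y_i-Y_j)Y_i^\top)=\frac12(Y_i-Y_j)(Y_i-Y_j)^\top$,
\[
\nF{\Lambda_i}\le\sum_jA_{ij}\Big(\tfrac12\nF{Y_i-Y_j}^2+\nF{\Theta_{ij}}\nF{Y_i-Y_j}\Big).
\]
Let $W_i=Y_i-\overline Y$.
By \eqref{eq:poincare}, $\sum_id_i\nF{W_i}^2\le\En/\gamma$.
Using \eqref{eq:sandwich}, Cauchy--Schwarz and \eqref{eq:small}, we find
\[
(1-\eta)\En\le\ip{\Sh Y}{W}\le\sum_i\nF{\Lambda_i}\nF{W_i}
\le\sqrt{\frac{\Qu\En}{2\gamma}}+\eta\En
\le\frac{\Qu}{4\gamma}+\frac\En2+\eta\En .
\]
Rearranging gives
\begin{equation}\label{eq:first}
\tfrac12\Qu\ge(1-4\eta)\gamma\,\En\ge(\gamma-8\eta)\En .
\end{equation}

Together, \eqref{eq:second} and \eqref{eq:first} give $(p-r-2+\gamma)\En\le\eta(p+3r+6)\En$.
By \eqref{eq:cond}, this forces $\En=0$.
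All blocks $Y_i$ then equal one matrix $U\in\St(r,p)$, which means $Y=\Zh U$ in the original frame.
This proves Theorem~\ref{thm:main}.

\section{Extension of proofs to the complex case}
\label{sec:cplxproof}

Let $\sym$ and $\skw$ now denote Hermitian and skew-Hermitian parts, and take real parts of the traces in Lemma~\ref{lem:master}.
Then Lemmas~\ref{lem:cert}--\ref{lem:exist} and inequality \eqref{eq:first} hold with the same proofs.
The hypothesis of Theorem~\ref{thm:cplx} again gives $\eta=43\nu\rho<1$.
Only \eqref{eq:second} has to be replaced.

As in \cite{MB}, use the tangent vector $\dot Y_i=\Gamma(2I_p-Y_i^*Y_i)-Y_i\Gamma^*Y_i$, where $\Gamma$ has independent standard complex normal entries.
Terms containing $\Gamma$ twice or $\Gamma^*$ twice have mean zero, so
\[
\E\dot Y_i\dot Y_j^*=4(p-r)I_r+M_{ij},\qquad
M_{ij}=\nF{Y_iY_j^*}^2\,I_r+\tau_{ij}Y_iY_j^*,
\]
where $\tau_{ij}=\tr(Y_iY_j^*)$.
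The diagonal blocks of the covariance are $(4p-2r)I_r$.
Since $\nF{Y_iY_j^*}^2=\ip{Y_i^*Y_i}{Y_j^*Y_j}$, the matrix $M$ is a sum of two Gram matrices, and $M\succeq0$.
Moreover,
\[
\operatorname{Re}\tr M_{ij}\ge|\tau_{ij}|^2+\operatorname{Re}(\tau_{ij}^2)=2(\operatorname{Re}\tau_{ij})^2,
\]
with equality for $i=j$.
The calculation in \eqref{eq:LM} then gives $\ip{L_r}{M}\le4r\En-\Qu$.

Second-order criticality and \eqref{eq:sandwich} yield $(1-\eta)(4p-2r)\En\le(1+\eta)(4r\En-\Qu)$, so
\[
(2p-3r)\En+\tfrac12\Qu\le\eta(2p+r)\En .
\]
With \eqref{eq:first}, we get $(2p-3r+\gamma)\En\le\eta(2p+r+8)\En$.
Hence $\En=0$, which proves Theorem~\ref{thm:cplx}.

\section{Construction of spurious local optima}
\label{sec:constr}

This section proves Theorem~\ref{thm:sharp}.
All measurements will be rotations, so maximizing \eqref{eq:P} is the same as minimizing the cost
\[
F(Y)=\sum_E\nF{Y_i-R_{ij}Y_j}^2=2r|E|-\ip{C}{YY^\top}.
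\]

The idea is that small errors can add up to a large rotation along a long path.
Three paths with different total rotations force the leading rows at their endpoints to be nearly orthogonal.
Enough constraints of this kind use up the spare dimensions of the relaxation, after which a twisted ring cannot unwind.
To keep $\lambda_2$ large, we tie all these paths to a nearly rigid structure made of binary trees.

\subsection{Three paths enforce orthogonality}

Let $T(\theta)\in\SO(r)$ rotate the first two coordinates by $\theta$ and fix the others.
Put $T_s=T(2\pi s/3)$ for $s=0,1,2$.
For $U\in\St(r,p)$, let $U'$ consist of the first two rows and $U''$ of the remaining rows.
Define the \emph{defect}
\[
\dft(U,V)=\nF{U'V'^\top}^2+\nF{U''-V''}^2 .
\]
An \emph{$m$-step path} is a sequence $U_0,\dots,U_m$ in $\St(r,p)$.
Its cost is $\sum_t\nF{U_t-U_{t+1}}^2$.
Let $\kappa_m=12m^2\big(1-\cos\frac\pi{2m}\big)$.

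\begin{lemma}\label{lem:three}
Let $m\ge2$ and $U,V,V_0,V_1,V_2\in\St(r,p)$.
Any three $m$-step paths from $U$ to $V_0$, $V_1$ and $V_2$ have total cost at least
\[
\frac1m\Big[\kappa_m+\frac13\dft(U,V)-\pi^2\sqrt r\sum_s\nF{V_s-T_sV}\Big].
\]
If $\dft(U,V)=0$ and $V_s=T_sV$, there are three such paths of total cost $\kappa_m/m$.
Along them, the last $r-2$ rows are constant and the first two rows stay in the span of the rows of $U'$ and $V'$.
\end{lemma}

\begin{proof}
Consider one row of one path.
Let its endpoints make the angle $\theta\le\pi$, and let its steps make the angles $\theta_t$.
Its cost is $\sum_t2(1-\cos\theta_t)$, and $\sum_t\theta_t\ge\theta$.
Scaling the $\theta_t$ down until they sum to $\theta$ does not increase the cost.
Neither does replacing two of them by their mean, since $\cos a+\cos b\le2\cos\frac{a+b}2$ for $a,b\ge0$ with $a+b\le\pi$.
Repeatedly averaging the largest and smallest angles shows that the cost is at least $g(\cos\theta)/m$, where
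\[
g(\cos\theta)=2m^2\big(1-\cos(\theta/m)\big).
\]
This expression is $2\pi$-Lipschitz in $\theta$, and an angle is at most $\pi/2$ times its chord.
Hence replacing $V_s$ by $T_sV$ changes the sum of $g$ over the $r$ rows by at most $\pi^2\sqrt r\,\nF{V_s-T_sV}$.
It remains to bound the sum of $g$ over all rows and paths when $V_s=T_sV$.

The function $y(x)=\cos(m^{-1}\arccos x)$ solves $(1-x^2)y''-xy'+m^{-2}y=0$.
So $y(x)=\sum_kc_k(1-x)^k$ on $(-1,1]$, where $c_0=1$ and
\[
c_{k+1}=\frac{k^2-m^{-2}}{(k+1)(2k+1)}\,c_k .
\]
Therefore $g(x)=2(1-x)+\frac13(1-m^{-2})(1-x)^2+\cdots$ has nonnegative coefficients.
In particular, $g(x)\ge2(1-x)$ and $g''\ge\frac12$.

For each of the first two rows, let $x_s$ be the inner product of that row of $U$ with the same row of $T_sV$.
Then $\sum_sx_s=0$, so $\sum_sg(x_s)\ge3g(0)+\frac14\sum_sx_s^2$.
Also, $\sum_sx_s^2$ is $\frac32$ times the squared norm of the corresponding row of $U'V'^\top$.
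These two rows thus contribute at least $6g(0)+\frac38\nF{U'V'^\top}^2$.
The other rows contribute at least $3\nF{U''-V''}^2$.
Since $6g(0)=\kappa_m$, the lower bound follows.

For the last claim, take $U_t''=U''$ and $U_t'=\cos\frac{\pi t}{2m}\,U'+\sin\frac{\pi t}{2m}\,(T_sV)'$.
\end{proof}

\subsection{The graph and the measurements}

Set $K=1000$ and $j=\lfloor(p-r)/2\rfloor-1\ge0$, so that
\[
p':=r+2j+2\in\{p-1,p\}.
\]
Let $h\ge2$ and $\ell\ge1$ be integers.
We first build a graph $G_1$ from three parts.
\begin{itemize}
\item \textbf{Anchor.}
Take three hubs $a_0,a_1,a_2$.
For each $s\in\{1,2\}$, take $2^h$ complete binary trees of depth $h$.
Join their roots to $a_s$ and their leaves to $a_0$.
\item \textbf{Links.}
Take vertices $v_1,\dots,v_j$ and $w_1,\dots,w_K$, with $w_{K+1}=w_1$.
Join each $w_t$ to $w_{t+1}$ by a path of $h$ edges; these paths form the \emph{ring}.
Let $\mathcal P$ consist of the pairs $(v_i,v_{i'})$ with $i<i'$ and all pairs $(v_i,w_t)$.
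Join each pair in $\mathcal P$ by three paths of $h$ edges, labeled $s=0,1,2$.
Call all vertices of this part \emph{marked}. Their number is $n_1\asymp h$.
\item \textbf{Legs.}
Join each marked vertex to each hub by a path of two edges.
\end{itemize}
All these paths have disjoint interiors.
Let $G_\ell$ be obtained by replacing each edge of $G_1$ with a path of $\ell$ edges; the new vertices are not marked.
Then $G_\ell$ has $\asymp4^h\ell$ vertices, and each link has $q=h\ell$ edges.

Define a function $\psi$ on the subdivided anchor as follows.
For $s=1,2$, it equals $2\pi s/3$ on the paths from $a_s$ to the roots.
It decreases linearly with depth in each tree, reaches $0$ at the leaves, and equals $0$ from there to $a_0$.
The measurements are:
\begin{itemize}
\item $R_{xy}=T(\psi_x-\psi_y)$ on the anchor;
\item $R_{xy}=T(2\pi s/(3q))$ on each forward edge $(x,y)$ of the $s$th path of a pair in $\mathcal P$;
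\item $R_{xy}=I_r$ on the ring and on the legs.
\end{itemize}
Every noise block $R_{xy}-I_r$ has norm $\lesssim1/q$.
The edges at the hubs carry no noise, and all other vertices have degree $\lesssim1$.
Hence
\begin{equation}\label{eq:noise}
\nu\lesssim\frac1{h\ell}\qquad\text{and}\qquad\nop{\Delta}\lesssim\frac1{h\ell}.
\end{equation}

\begin{lemma}\label{lem:gap}
$\lambda_2(G_\ell)\asymp\ell^{-2}$, uniformly in $h$.
\end{lemma}

\begin{proof}
For the upper bound, put $\sin(\pi t/(2\ell))$, $0\le t\le2\ell$, along one leg and its negative along another, and put zero elsewhere.
This function has mean zero and Rayleigh quotient at most $\pi^2/(2\ell)^2$.

For the lower bound, by Courant--Fischer it suffices to show that $\|f\|^2\lesssim\ell^2\En(f)$ whenever $f_{a_0}=0$.
Let $\En_1$ be the energy in $G_1$ of the restriction of $f$.
By Cauchy--Schwarz, $\En_1\le\ell\En(f)$.

In $G_1$, a leaf $x$ has $f_x^2=(f_x-f_{a_0})^2$.
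For any other tree vertex $x$, averaging $f_x^2\le\frac32f_y^2+3(f_x-f_y)^2$ over its two children $y$ gives
\[
f_x^2\le\frac34\sum_yf_y^2+\frac32\sum_y(f_x-f_y)^2 .
\]
Summing these relations shows that the sum of $f_x^2$ over all tree vertices is at most $6\En_1$.
Comparing $a_s$ with its $2^h$ roots gives $2^hf_{a_s}^2\lesssim\En_1$ for $s=1,2$, and these two hubs have degree $2^h+n_1\lesssim2^h$.
At a marked vertex and at the midpoints of its legs, $f^2$ is at most three times the energy in $G_1$ of those legs, because one of them ends at $a_0$.
Altogether, $\sum_{x\in G_1}d_xf_x^2\lesssim\En_1$.

Finally, on the path that replaces an edge $\{x,y\}$ of $G_1$, the value $f^2$ is at most $2f_x^2$ plus $2\ell$ times the energy of that path.
Summing over all paths gives $\|f\|^2\lesssim\ell\En_1+\ell^2\En(f)\lesssim\ell^2\En(f)$.
\end{proof}

\subsection{A ring that cannot unwind}

Let $F_0=|\mathcal P|\kappa_q/q+n_1\kappa_{2\ell}/(2\ell)$.
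Let $\mathcal P^+$ consist of $\mathcal P$ and all pairs $(v_i,a_0)$ and $(w_t,a_0)$.

\emph{A lower bound on the cost.}
For a feasible $Y$, put $e_s=\nF{Y_{a_s}-T_sY_{a_0}}$.
The cost of the anchor is the Dirichlet energy of the blocks $T(-\psi_x)Y_x$.
The anchor contains $2^h$ paths of $(h+2)\ell$ edges from each of $a_1$ and $a_2$ to $a_0$, all edge-disjoint.
Thus $q$ times its cost is at least $2^{h-1}(e_1^2+e_2^2)$.

Apply Lemma~\ref{lem:three} with $m=2\ell$, $V=Y_{a_0}$ and $V_s=Y_{a_s}$ to the legs of each marked vertex.
After multiplication by $q$, the negative terms add up to $O(h^2)(e_1+e_2)$ in absolute value.
Completing the square against the cost of the anchor leaves a loss of $O(h^42^{-h})$.
This is at most $1/(8K)$ once $h\ge h_0(r,p)$, which we assume from now on.

On the $s$th path $x=z_0,\dots,z_q=y$ of a pair in $\mathcal P$, the blocks $T(2\pi st/(3q))Y_{z_t}$ form a $q$-step path from $Y_x$ to $T_sY_y$ with the same cost.
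So Lemma~\ref{lem:three} applies with no negative term.
On the ring we use Cauchy--Schwarz.
Since $q/(2\ell)\ge1$, we obtain, for every feasible $Y$,
\begin{equation}\label{eq:lower}
q\,(F(Y)-F_0)\ \ge\ \frac13\sum_{(x,y)\in\mathcal P^+}\dft(Y_x,Y_y)
+\sum_{t=1}^K\nF{Y_{w_t}-Y_{w_{t+1}}}^2-\frac1{8K}.
\end{equation}

\emph{Two configurations.}
For $\omega\in\{0,1\}$, define $Y^\omega$ as follows.
Choose $p'$ orthonormal rows in $\R^p$, and distribute them among $Y_{a_0}$, $Y'_{v_1},\dots,Y'_{v_j}$ and $Y'_{w_1}$.
Give every vertex the same last $r-2$ rows as $Y_{a_0}$.
On the anchor, set $Y_x=T(\psi_x)Y_{a_0}$.
At the vertex $t$ steps around the ring from $w_1$, use $T(2\pi\omega t/(Kq))Y_{w_1}$.
Fill in the other links with the optimal paths from Lemma~\ref{lem:three}.
Every marked vertex $x$ then has $\dft(Y_x,Y_{a_0})=0$, so the legs can be filled in optimally too.

Only the ring contributes beyond $F_0$, and each of its $Kq$ edges costs at most $2(2\pi\omega/(Kq))^2$.
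Thus
\begin{equation}\label{eq:upper}
F(Y^0)=F_0,\qquad q\,(F(Y^1)-F_0)\le8\pi^2/K .
\end{equation}

\emph{The obstruction.}
Consider the compact set of feasible points
\[
\mathcal S=\{Y:q\,(F(Y)-F_0)\le9\pi^2/K\}.
\]
For $Y\in\mathcal S$, let $B_t\in\R^{p'\times p}$ stack $Y_{a_0}$, $Y'_{v_1},\dots,Y'_{v_j}$ and $Y'_{w_t}$.
Note that $Y_x'(Y''_{a_0})^\top=Y_x'(Y''_{a_0}-Y_x'')^\top$ for every $x$.
By \eqref{eq:lower} and $9\pi^2+\frac18<90$,
\[
\nF{B_tB_t^\top-I_{p'}}^2\le2\sum_{\mathcal P^+}\dft(Y_x,Y_y)\le\frac{540}K<\frac9{16},
\qquad
\nF{B_t-B_{t+1}}^2\le\frac{90}K<\frac14 .
\]
Each $B_t$ therefore has smallest singular value at least $\frac12$.
The closed polygon through $B_1,\dots,B_K$ lies in the open set $\mathcal G$ of $p'\times p$ matrices of rank $p'$.
Whether this polygon is contractible in $\mathcal G$ is a locally constant property of $Y\in\mathcal S$.
So the set $\mathcal S_1$ on which it is not contractible is compact and relatively open in $\mathcal S$.

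The set $\mathcal G$ deformation retracts onto $\St(p',p)$.
Since $p'\in\{p-1,p\}$, each component of $\St(p',p)$ is a copy of $\SO(p)$.
The polygon of $Y^1$ retracts to one full turn in a coordinate plane, which is not contractible in $\SO(p)$.
Hence $Y^1\in\mathcal S_1$.

Let $Y^\star$ minimize $F$ on $\mathcal S_1$.
By \eqref{eq:upper}, the inequality defining $\mathcal S$ is strict at $Y^\star$.
A whole neighborhood of $Y^\star$ thus lies in $\mathcal S_1$, and $Y^\star$ is a local minimum of $F$.

It is not a global minimum.
Its polygon has length at least $\frac12$, since otherwise it would lie in a convex ball around $B_1$ contained in $\mathcal G$.
By Cauchy--Schwarz, the ring term in \eqref{eq:lower} is at least $1/(4K)$.
Therefore $F(Y^\star)>F_0=F(Y^0)$.

Finally, every $Y$ with $F(Y)\le F_0$ lies in $\mathcal S$, so its rank is at least $\operatorname{rank}B_1=p'>r$.
A rank-$r$ solution of the SDP would factor as $YY^\top$ for such a $Y$, so none exists.

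\subsection{Covering all values of the connectivity}

Let $k\ge1$ be an integer.
Replace each vertex of $G_\ell$ by $k$ copies, and each edge by a complete bipartite graph whose edges all carry the original measurement.
The new cost is $k^2$ times the average of $F$ over all ways to select one copy of each vertex.

It follows that assigning $Y^\star_x$ to all copies of $x$ gives a local minimum.
Its cost exceeds $k^2F_0$, which is the cost of the copied $Y^0$.
Any point of cost at most $k^2F_0$ has a selection with $F\le F_0$, and so has rank greater than $r$.
Both conclusions of Theorem~\ref{thm:sharp} thus persist.

This operation multiplies $\nu$ by $\sqrt k$.
The new Laplacian has the old eigenvalues multiplied by $k$, together with the eigenvalues $kd_x$, each with multiplicity $k-1$.
Since $d_x\ge\lambda_2(G_\ell)/2$, Lemma~\ref{lem:gap} and \eqref{eq:noise} give
\[
n\asymp4^h\ell k,\qquad\lambda_2\asymp\frac k{\ell^2},\qquad\nu\lesssim\frac{\sqrt k}{h\ell}\asymp\frac{\sqrt{\lambda_2}}h .
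\]
Given $n_0$ and $\lambda$, choose
\[
k=\lceil\lambda\rceil,\qquad\ell=\lceil\lambda^{-1/2}\rceil,\qquad
h=h_0+\Big\lceil\log_4\frac{n_0}{\max\{\lambda,\lambda^{-1/2}\}}\Big\rceil .
\]
Then $n\asymp n_0$, $\lambda_2\asymp\lambda$ and $h\asymp4+\log N$.
If $\lambda\le1$, then $k=1$, and \eqref{eq:noise} bounds $\nop{\Delta}$ as well.
This proves Theorem~\ref{thm:sharp}.

\begin{thebibliography}{99}

\bibitem{Rosen}
D.~M. Rosen, L.~Carlone, A.~S. Bandeira, and J.~J. Leonard, ``SE-Sync: A certifiably correct algorithm for synchronization over the special Euclidean group,'' \emph{Int. J. Robot. Res.}, vol.~38, 2019.

\bibitem{Dellaert}
F.~Dellaert, D.~M. Rosen, J.~Wu, R.~Mahony, and L.~Carlone, ``Shonan rotation averaging: Global optimality by surfing $SO(p)^n$,'' in \emph{Proc. ECCV}, 2020.

\bibitem{MB}
A.~D. McRae and N.~Boumal, ``Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs,'' \emph{SIAM J. Optim.}, vol.~34, 2024. Theorem numbers refer to arXiv:2307.02941.

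\bibitem{BL}
B.~Bollob\'as and I.~Leader, ``Edge-isoperimetric inequalities in the grid,'' \emph{Combinatorica}, vol.~11, 1991.

\bibitem{MTG}
J.~Markdahl, J.~Thunberg, and J.~Gon\c{c}alves, ``High-dimensional Kuramoto models on Stiefel manifolds synchronize complex networks almost globally,'' arXiv:1807.10233.

\bibitem{Ling23}
S.~Ling, ``Local geometry determines global landscape in low-rank factorization for synchronization,'' arXiv:2311.18670.

\bibitem{RW}
F.~Rakoto Endor and I.~Waldspurger, ``Benign landscape for Burer--Monteiro factorizations of MaxCut-type semidefinite programs,'' preprint, 2024.

\bibitem{McRae}
A.~D. McRae, ``Benign landscapes for synchronization on spheres via normalized Laplacian matrices,'' arXiv:2503.18801.

\bibitem{MABB}
A.~D. McRae, P.~Abdalla, A.~S. Bandeira, and N.~Boumal, ``Nonconvex landscapes for $\mathbf Z_2$ synchronization and graph clustering are benign near exact recovery thresholds,'' arXiv:2407.13407.

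\bibitem{Ling26}
S.~Ling, ``Improved global landscape guarantees for low-rank factorization in synchronization,'' arXiv:2601.20292.

\bibitem{Ding}
S.~Ding, R.~Chen, M.~Cao, and Z.~Yang, ``Global optimality of pose graph optimization,'' arXiv:2610.14655.

\bibitem{EOKC}
A.~Eriksson, C.~Olsson, F.~Kahl, and T.-J. Chin, ``Rotation averaging and strong duality,'' in \emph{Proc. CVPR}, 2018. arXiv:1705.01362.

\bibitem{ZB}
Y.~Zhong and N.~Boumal, ``Near-optimal bounds for phase synchronization,'' \emph{SIAM J. Optim.}, vol.~28, 2018.

\bibitem{HKW}
S.~Hildebrandt, H.~Kaul, and K.-O. Widman, ``An existence theorem for harmonic mappings of Riemannian manifolds,'' \emph{Acta Math.}, vol.~138, 1977.

\bibitem{Stampacchia}
G.~Stampacchia, ``Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus,'' \emph{Ann. Inst. Fourier}, vol.~15, 1965.

\bibitem{AM}
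N.~Alon and V.~D. Milman, ``$\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators,'' \emph{J. Combin. Theory Ser. B}, vol.~38, 1985.

\bibitem{GMT}
S.~Goel, R.~Montenegro, and P.~Tetali, ``Mixing time bounds via the spectral profile,'' \emph{Electron. J. Probab.}, vol.~11, 2006.

\bibitem{Markdahl}
J.~Markdahl, ``A geometric obstruction to almost global synchronization on Riemannian manifolds,'' arXiv:1808.00862.

\bibitem{Fiedler}
M.~Fiedler, ``Algebraic connectivity of graphs,'' \emph{Czechoslovak Math. J.}, vol.~23, 1973.

\bibitem{BVB}
N.~Boumal, V.~Voroninski, and A.~S. Bandeira, ``Deterministic guarantees for Burer--Monteiro factorizations of smooth semidefinite programs,'' \emph{Comm. Pure Appl. Math.}, vol.~73, 2020.

\end{thebibliography}
\end{document}
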